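# Approximation Schemes for Co-Clustering with Many Clusters and Bounded Rank

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A clustering replaces a large set of points by a few representatives. A co-clustering does this for the rows and the columns of a matrix at once, so that each resulting block is described by one number. For general real matrices, the known approximation algorithms cluster each dimension separately and lose a constant factor. This leaves a basic question, close to the hardness question with which Kumar and Gurjar [KG08] end their report: for which combinations of cluster numbers can a nearly optimal co-clustering be found?

Think of a table of film ratings. Ten genres may describe the films well, while the audience needs thousands of groups. We cannot try all ways of dividing the films, and we cannot guess a representative for every group of viewers. The original NP-hardness proof for co-clustering [ADK08] concerns this regime, in which one cluster number is constant and the other is large.

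We show that this regime has a randomized polynomial-time approximation scheme (PTAS). The result holds in the ℓ_p norm for every fixed rational p ≥ 1, and for arrays of any fixed order in which all but one of the cluster numbers are bounded. If two of them are unrestricted, there is no PTAS unless NP ⊆ BPP.

The scheme comes from a more general theorem whose parameter is the *rank* of the solution. That theorem also gives a PTAS for inputs of bounded rank, with all cluster numbers unrestricted.

### 1.1 Co-Clustering

Fix a rational p ≥ 1 and an order d ≥ 2. Constants hidden in O(·) depend only on p and d. We write ‖·‖ for the entrywise ℓ_p norm. The input is an array $A\in\mathbb{Q}^{n_1\times\dots\times n_d}$ with N entries and bit length |A|.

A $(k_1,\dots,k_d)$-co-clustering partitions the indices of dimension i into at most $k_i$ clusters, for each i. It also chooses an array X that is constant on every product of clusters. Its cost is ‖A − X‖, and OPT is the least cost. For matrices we write (k, l) for $(k_1,k_2)$.

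The *i-th unfolding* of X is the matrix with $n_i$ columns whose j-th column lists the entries with i-th index j. Thus X comes from a co-clustering exactly when, for each i, its i-th unfolding has at most $k_i$ distinct columns. The *rank* of X is the largest rank of its unfoldings. For a matrix this is the usual rank.

We use two further quantities:

- $\mathrm{OPT}_r$ is the least cost of a $(k_1,\dots,k_d)$-co-clustering in which X has rank at most r.
- $\Delta_r$ is the distance from A to the set of all arrays of rank at most r.

## 2 Related Work

Anagnostopoulos, Dasgupta and Kumar [ADK08] combine α-approximate row and column clusterings into a 3α-approximate co-clustering. They obtain √2α for p = 2, and they prove NP-hardness of $(2,n^{\epsilon})$-co-clustering for p = 1. Puolamäki, Hanhijärvi and Garriga [PHG08] analyse the same method. Kumar and Gurjar [KG08], our starting point, use unfoldings to obtain 5α for d = 3. Jegelka, Sra and Banerjee [JSB09] treat general d. None of these ratios tends to 1 with α.

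Approximation schemes are known for several special cases.

- **One-sided clustering** is the case in which every column is its own cluster. Euclidean k-means has a PTAS for fixed k [KSS10], and a different one for fixed dimension [FRS19, CKM19]. Faster schemes for fixed dimension appear in [CFS21, CKSS26]. The k-median problem in which only the centers have low dimension is treated in [DHPSY26].
- **Binary matrices with p = 1** have optimal block values in {0,1}, so at most $2^l$ row clusters are useful. For fixed l the schemes of [FGLPS20, BBBKLW19] apply. Real matrices admit no such bound on k.
- **Low-rank approximation** is the problem $\mathrm{OPT}_r$ with $k_i=n_i$. For matrices and fixed r, [BBBKLW19] give a PTAS when p < 2.

I know of no earlier scheme for real matrices that finds both partitions while one of them has unboundedly many clusters.

Several ideas in the proofs are borrowed. Guessing a sketch of an unknown solution comes from [RSW16, BBBKLW19]. Imitating a sample from an unknown distribution by sampling residuals comes from [DX15, BJK18]. Lemma 6 adapts the adaptive sampling of [SV07, DV07]. Lemma 7 is a form of the cost-difference estimates of [MMWY22, WY24]. The exchange of badly cut centers in Section 3.2 is due to [CFS21]. The lower bound extends the vertex cover reduction of [ACKS15] to every p. Hardness in logarithmic dimension for p = 1, 2 appears in [CK19].

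## 3 Contribution of this Paper

Throughout, 0 < ε ≤ 1/2 and r ≥ 1, and the numbers $k_i$ are part of the input. The algorithms in the theorems are randomized and succeed with probability at least 2/3.

**Theorem 1.** *A $(k_1,\dots,k_d)$-co-clustering of rank at most r and cost at most $(1+\varepsilon)\mathrm{OPT}_r$ can be found in time $2^{(r/\varepsilon)^{O(r)}}|A|^{O(1)}$.*

The next theorem concerns ordinary co-clustering, with no rank constraint.

**Theorem 2.**

*(a) Let $l=k_2\cdots k_d$. For any $k_1$, a co-clustering of cost at most (1+ε)OPT can be found in time $2^{(l/\varepsilon)^{O(l)}}|A|^{O(1)}$.*

*(b) For any $k_1,\dots,k_d$ and r, a co-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}+(2+\varepsilon)\Delta_r$ can be found in time $f(r,\varepsilon)|A|^{O(1)}$, where f is triply exponential. In particular, inputs of bounded rank have a PTAS.*

Part (a) remains a PTAS for l up to a small constant times log log N / log log log N. This range is nearly the largest possible. Recall that *randomized Gap-ETH* [Din16, MR17] asserts the following for some δ > 0. Given a 3-CNF formula with n variables and O(n) clauses, a randomized algorithm needs time $2^{\Omega(n)}$ to tell whether it is satisfiable or at most (1−δ)-satisfiable.

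**Theorem 3.** *There are ε, c, C > 0, depending on p, for which the following hold for (1+ε)-approximate (k, l)-co-clustering of matrices with entries in {0,1,2}.*

*(a) Unless NP ⊆ BPP, there is no polynomial-time algorithm, even for l ≤ C log N.*

*(b) Under randomized Gap-ETH, there is no algorithm with running time $2^{2^{cl}}N^{O(1)}$, and no polynomial-time algorithm for l ≤ C log log N.*

### 3.1 Co-Clustering with bounded rank

We use three standard tools.

*Numerical computation.* Norms, and nearest points in rational subspaces, can be computed to exponentially small relative error in the distance by convex programming. We describe these computations as exact, since the estimates tolerate such errors. All computed subspaces and solutions are rational, so the constraints hold exactly.

*Rounded bases and guessing.* For each explicitly given norm below, on a space of dimension at most h, the ellipsoid method [GLS88] finds a *rounded basis* $(v_a)$ in polynomial time. This means that

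$$\max_a|c_a|/K_h\le\Big\|\sum_a c_av_a\Big\|\le\max_a|c_a|,\qquad K_h=(2h)^{O(1)}.$$

To *guess* a vector of norm at most R to accuracy δ ≤ R, we choose its coordinates at random from a grid of spacing δ. The guess is within δ of any given such vector with probability at least $(\delta/(5K_hR))^h$.

*Auerbach bases.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. By the Hahn–Banach theorem, a subspace of dimension h is therefore the image of a projection of norm at most h. These facts are used only in the analysis.

The first subroutine clusters the columns $a_1,\dots,a_n$ of a matrix using centers from a given subspace F. The columns need not lie near F.

---

**Algorithm 1** `Cluster(A, F, k, ε)`

**Require:** A matrix A and a subspace F of dimension at most r.

**Ensure:** At most k centers in F.

1: Compute a constant-factor solution L ⊂ F. Return it if its cost is zero.

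2: Build a randomly shifted tree of cubes in F.

3: **return** the centers that minimize the estimated cost defined in Section 3.2, found by dynamic programming on the tree.

---

**Proposition 4.** *With probability at least 4/5, `Cluster` minimizes $(\sum_j\operatorname{dist}(a_j,U)^p)^{1/p}$ over U ⊂ F with |U| ≤ k to within a factor 1+ε. Its running time is $2^{(r/\varepsilon)^{O(r)}}$ times a polynomial in the input length.*

The second subroutine replaces all the columns by a bounded number of new ones. Put $\beta=5\cdot9^r$ and $\eta=c_0\varepsilon/\beta^p$, where $c_0$ is a small constant. Let $s=(2^r/\varepsilon)^{O(1)}$ be the sample size of Lemma 7 for h = 2r and this η. Let $p^*$ be the exponent dual to p. Linear maps act on row vectors from the right.

---

**Algorithm 2** `Compress(A, r, τ, ε)`

**Require:** $A\in\mathbb Q^{m\times n}$ and a cost bound τ > 0.

**Ensure:** $A'\in\mathbb Q^{m\times s}$ and a subspace $Z\subset\mathbb R^s$ of dimension at most r.

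1: Start from G = {0}. Repeat r times: enlarge G by a column $a_j$ drawn with probability proportional to $\operatorname{dist}(a_j,G)^p$, unless all these distances are zero.

2: Replace each column by a nearest point of G to obtain $A_0$. Let $E=A-A_0$, with columns $E_j$. Let $V_0$ be the row space of $A_0$.

3: For t = 1, …, s independently, set $j_t=\bot$ with probability 1/2, and $j_t=j$ with probability $\|E_j\|^p/(2\|E\|^p)$. If E = 0, always take ⊥.

4: Form an m × s matrix E′. Its column t is zero if $j_t=\bot$. Otherwise guess it as a multiple of $E_{j_t}$ of norm at most 10βτ, to accuracy ητ/s.

5: For each vector of a rounded basis of $V_0$, guess an image in $\mathbb R^s$ of norm at most 2, to accuracy $\eta/(r^2K_r)$. This defines a linear map $S_0$ on $V_0$. Put $A'=E'+A_0S_0$.

6: Choose r′ ∈ {0, …, r} at random. In the norm $\nu(\varphi)=\|\varphi\|_{p^*}+\|A'\varphi\|/\tau$ on $\mathbb R^s$, guess s − r′ vectors $\varphi'_a$ of norm at most 13, to accuracy η/s.

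7: Put $Z=\{y:\langle y,\varphi'_a\rangle=0\text{ for all }a\}$. If dim Z > r, put Z = {0}.

8: **return** (A′, Z).

---

**Proposition 5.** *Let $X^*$ have rank at most r and row space $V^*$, and suppose that $\|A-X^*\|\le\tau$. With probability at least $\exp(-(2^r/\varepsilon)^{O(1)})$, there are a linear bijection $T:V^*\to Z$ and a number ω with $|\omega|=O(\tau^p)$ such that*

$$\Big|\,\|A'-XT\|^p-\|A-X\|^p-\omega\,\Big|\le\varepsilon\big(\|A-X\|^p+\tau^p\big)\tag{1}$$

*for every m × n matrix X with rows in $V^*$.*

The algorithm never learns T or ω. Since (1) holds for all these matrices X at once, it is unaffected by any constraint on how the rows are clustered.

The main algorithm solves a slightly more general problem, in which each dimension is *free* or *fixed*. In a free dimension i, the unfolding must have rank at most r and at most $k_i$ distinct columns. In a fixed dimension, the rows of the unfolding must lie in a given rational subspace. Theorem 1 is the case in which all dimensions are free.

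---

**Algorithm 3** `Rank-Co-Cluster(A, constraints, ε)`

**Require:** An array A, with each dimension free or fixed.

**Ensure:** A feasible array.

1: If A is feasible, **return** A. If no dimension is free, the feasible arrays form a subspace; **return** its nearest point to A.

2: Choose a free dimension i, and identify arrays with their i-th unfoldings.

3: For each power of two τ in the possible range of the optimum, repeat steps 4–6 $\exp((2^r/\varepsilon)^{O(1)})$ times.

4: Let (A′, Z) = `Compress`(A, r, τ, ε).

5: Solve the problem for A′ recursively, with dimension i fixed to Z. Call the result X′.

6: Let F be the column space of X′. Run `Cluster`(A, F, $k_i$, ε), and replace each column of A by its nearest center.

7: **return** the best array obtained in step 6.

---

### 3.2 Proof of correctness of the algorithm `Cluster`

*Proof of Proposition 4.* We may assume k ≤ n and dim F = r ≥ 1. Let O be an optimal solution, let opt be its cost, and put $o_j=\operatorname{dist}(a_j,O)$.

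**The initial solution.** In a finite metric space, one can choose k of the points in polynomial time so that the ℓ_p norm of the distances to them is within a constant factor of the best choice [CS19]. Apply this to the nearest points of the $a_j$ in F. By the triangle inequality, the result L has cost Λ = O(opt). Assume Λ > 0.

Let $x_j\in L$ be nearest to $a_j$, and put $\lambda_j=\|a_j-x_j\|$. By repeating centers, regard L and O as lists of exactly k points. We may assume that every point of O is nearest to some column, so it lies within 2Λ of L.

**The tree.** Use the coordinates of a rounded basis of F. The diameter of a cube is then at most its side. Choose $\sigma\in[\Lambda/(2n),\Lambda/n]$. Let Q be a half-open cube of side $2^u\sigma\ge\Lambda$ that contains all points within 2Λ of L. We can take u polynomial in the input length.

The root is a cube of side $2^{u+1}\sigma$. Its lower corner is that of Q minus a uniform vector from $\{0,\sigma,\dots,(2^u-1)\sigma\}^r$. Halve it repeatedly in all coordinates, down to side σ. The resulting cubes are the *cells*.

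Let θ > 0 be a small parameter, and put $\Gamma=6rK_r/\theta$. For ρ ≥ σ, call x ∈ Q *ρ-padded* if the points of Q within distance ρ of x lie in one cell of side at most Γρ. Then

$$\Pr[x\text{ is not }\rho\text{-padded}]\le\theta.\tag{2}$$

This is trivial if the root has side at most Γρ. Otherwise consider the level of side $\sigma'\in(\Gamma\rho/2,\Gamma\rho]$. In each coordinate, its grid cuts the ball with probability at most $(2K_r\rho+\sigma)/\sigma'\le\theta/r$.

**The estimated cost.** Choose an integer b with $2^b\ge6\Gamma$, and divide every cell into $2^{br}$ equal cubes, called its *pixels*. Let U be a nonempty set of centers in the root. The *picture* of a cell is the set of its pixels that meet U.

Let $C_j$ be the smallest cell that contains $x_j$, has side at least $\lambda_j$, and meets U. Define

$$e_j(U)=\min_D\big(\|a_j-\operatorname{mid}(D)\|+\operatorname{side}(D)\big),$$

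where D ranges over the pictures of $C_j$ and of its nearest b+1 ancestors. Clearly $e_j(U)\ge\operatorname{dist}(a_j,U)$. Conversely, if a cell C contains both $x_j$ and a center y ∈ U, then

$$e_j(U)\le\|a_j-y\|+2^{1-b}\max\{\operatorname{side}(C),2\lambda_j\}.\tag{3}$$

To see this, consider three cases.

- If C is $C_j$ or one of those ancestors, use the pixel of C containing y.
- If C is strictly below $C_j$, minimality gives $\operatorname{side}(C_j)<2\lambda_j$. Use the pixel of $C_j$ containing y.
- If C is above all those ancestors, then $e_j(U)\le3\operatorname{side}(C_j)\le2^{-b}\operatorname{side}(C)$.

**The dynamic program.** We minimize $\sum_je_j(U)^p$ subject to |U| ≤ k. Call a cell *active* if it meets L. There are at most k(u+2) active cells, and the estimates depend only on their pictures.

A choice of pictures is *consistent* if, in each active child, the parent's picture is the coarsening of the child's picture. Call a marked pixel *terminal* if it belongs to a leaf, or if it lies in an inactive child of its cell. Terminal pixels are disjoint, so a set U with these pictures has a separate center in each of them. Conversely, placing one center in each terminal pixel realizes any consistent choice. We therefore minimize over consistent choices with between 1 and k terminal pixels.

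Charge $e_j^p$ to $C_j$. For a given cell C, its picture determines whether $C_j=C$. So the charge at C depends only on the pictures of C and its nearest b+1 ancestors. A table entry specifies C, these pictures, and the number of terminal pixels in its subtree. It stores the least total charge in that subtree. We compute it by combining the active children one at a time, trying all divisions of the count. There are at most $2^{(b+2)2^{br}}$ tuples of pictures for each cell.

**A solution with small estimates.** Map each member of O to a nearest member of L. For each x in the image, call one of its closest preimages the *partner* of x. Call all other members of O *spare*. The number g of spare centers equals the number of members of L without a partner.

Call x ∈ L *bad* if it is not $(3\operatorname{dist}(x,O)+\sigma)$-padded. Form U from O by deleting ⌊10θg⌋ random spare centers, deleting the partners of bad points, and adding all bad points.

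We have |U| ≤ k unless more than 10θg members of L without partners are bad. By (2) and Markov's inequality, this has probability at most 1/10. Each member of O is deleted with probability at most 10θ.

Every x ∈ L satisfies $\operatorname{dist}(x,U)\le3\operatorname{dist}(x,O)$. Indeed, let o ∈ O be nearest to x, let x′ be its image, and let o′ be the partner of x′. Then $\|o'-x'\|\le\|o-x'\|\le\|o-x\|$, and U contains x′ or o′.

Put $t_j=\lambda_j+o_j+\sigma$, so that the vector t has norm O(opt). We always have $e_j(U)\le5t_j$. If $x_j$ is bad, this follows from (3) with $y=x_j$ and C a leaf. Otherwise $x_j$ shares a cell of side at most $3\Gamma t_j$ with a center at distance at most $3t_j$, and (3) applies again.

Call j *lucky* if its optimal center survives and $x_j$ is $t_j$-padded. For such j, (3) gives $e_j(U)\le o_j+2^{1-b}\Gamma t_j$. Each j is unlucky with probability at most 11θ. Apply Markov's inequality to the sum of $t_j^p$ over unlucky j. With probability at least 4/5, we have both |U| ≤ k and

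$$\Big(\sum_je_j(U)^p\Big)^{1/p}\le\mathrm{opt}+\Big(2^{1-b}\Gamma+5(110\theta)^{1/p}\Big)\|t\|.$$

Suitable choices $\theta=\Theta(\varepsilon^p)$ and $2^b=\Theta(\Gamma/\varepsilon)$ make the right side at most (1+ε)opt. The output has true cost at most its estimated cost, which is at most that of U. Since $2^b=(r/\varepsilon)^{O(1)}$, the running time is as claimed. □

### 3.3 Proof of correctness of the algorithm `Compress`

**Lemma 6.** *Under the hypotheses of Proposition 5, we have ‖E‖ ≤ βτ with probability at least $2^{-r}$.*

*Proof.* For a subspace G, put $D(G)=(\sum_j\operatorname{dist}(a_j,G)^p)^{1/p}$. We are done as soon as $D(G)\le4\cdot9^r\tau$. Until then, we maintain after t draws a subspace F ⊇ G with dim F ≤ r and $D(F)\le9^t\tau$. Initially F is the column space of $X^*$.

Work in the quotient normed space modulo G. For the next column $a_j$, put $\rho=\operatorname{dist}(a_j,F)/\|a_j\|$. Then $\mathbb E\rho^p\le(D(F)/D(G))^p$. So with probability at least 1/2,

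$$\rho\le2D(F)/D(G)\le1/2.$$

Let f be a nearest point to $a_j$ in F/G. Choose a functional φ with φ(f) = 1 and norm $1/\|f\|\le2/\|a_j\|$. The map $y\mapsto y+\varphi(y)(a_j-f)$ sends f to $a_j$ and moves each y by at most 2ρ‖y‖. The image of F/G defines a subspace F′ of dimension at most r that contains G and $a_j$.

A nearest point to $a_i$ in F/G has norm at most $2\|a_i\|$. Hence $D(F')\le D(F)+4\rho D(G)\le9D(F)$. After r successful draws, dim G = r, and so G = F. □

The next lemma gives a sample size independent of the number of rows. The sample need not estimate the cost well, but it estimates differences of costs.

**Lemma 7.** *Let $V\subset\mathbb R^n$ have dimension at most h. Let w be a probability vector with $|y_j|^p\le h^pw_j\|y\|^p$ for all y ∈ V and all j. For 0 < η ≤ 1/2 there is $s=(h/\eta)^{O(1)}$ with the following property.*

*Draw $j_1,\dots,j_s$ independently from w, and put $(yS)_t=y_{j_t}/(sw_{j_t})^{1/p}$. For any fixed matrix E with n columns, with probability at least 4/5,*

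$$\big|\,\|yS\|^p-\|y\|^p\big|\le\eta\|y\|^p\quad\text{for all }y\in V,\tag{4}$$

*and, for all matrices Y with rows in V,*

$$\big|\,\|(E+Y)S\|^p-\|E+Y\|^p-\omega\,\big|\le\eta\big(\|E\|^p+\|Y\|^p\big),\tag{5}$$

*where $\omega=\|ES\|^p-\|E\|^p$.*

*Proof.* Columns with $w_j=0$ are never sampled and cancel on the left of (5), so we discard them. Divide coordinate j by $w_j^{1/p}$, and regard vectors as functions on the probability space given by w. Then $|y(j)|\le h\|y\|$ for y ∈ V. Write P for the mean under w and $\hat P$ for the sample mean. Put δ = η/20.

On the unit sphere of V, the functions $y\mapsto|y(j)|^p$ are bounded and Lipschitz with constants $O(h^p)$. Hoeffding's inequality on a net of size $(h/\delta)^{O(h)}$ gives (4), with δ in place of η, with probability at least 9/10.

Put $\psi(a,b)=|a+b|^p-|a|^p-|b|^p$. By the mean value theorem, there is a constant C ≥ 1 with

$$|\psi(a,b)|\le C\min(|a|,|b|)\max(|a|,|b|)^{p-1}.\tag{6}$$

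For a row e of E, define

$$W(e)=\sup_{y\in V}\Big(|(\hat P-P)\psi(e,y)|-\delta\|y\|^p\Big)\ge0.$$

We claim that $\mathbb EW(e)\le\delta\|e\|^p$. By symmetrization with independent signs $\xi_t$,

$$\mathbb EW(e)\le\mathbb E\sup_{y\in V}\big(2|H(y)|-\delta\|y\|^p\big),\qquad H(y)=\frac1s\sum_t\xi_t\,\psi(e(j_t),y(j_t)).$$

Condition on the sample. It suffices to bound the expectation over the signs by $\delta\hat P|e|^p$. This is trivial if $\hat P|e|^p=0$. Otherwise we may assume $\hat P|e|^p=1$ by homogeneity. Put M = 16Ch/δ, and split H into the terms with $|e(j_t)|>M$ and the rest.

We have $\hat P(|e|^{p-1}1_{|e|>M})\le1/M$ and $\hat P(1_{|e|>M})\le M^{-p}$. By (6), the first part has absolute value at most

$$C\big(h\|y\|/M+(h\|y\|/M)^p\big)\le\tfrac\delta8(1+\|y\|^p).$$

The second part has absolute value at most $CM(M+h\|y\|)^{p-1}$. This is at most $\frac\delta8\|y\|^p$ outside a ball of radius $(h/\delta)^{O(1)}$. Inside that ball, its summands are bounded and Lipschitz in y with constants $(h/\delta)^{O(1)}$. A net and Hoeffding's inequality bound its expected supremum there by δ/8, for a suitable $s=(h/\delta)^{O(1)}$. Adding these bounds proves the claim.

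Now sum over the rows. By Markov's inequality, $\sum_eW(e)\le10\delta\|E\|^p$ with probability at least 9/10. The expression inside the absolute value in (5) is the sum over rows of $(\hat P-P)(\psi(e,y)+|y|^p)$. Its absolute value is therefore at most $10\delta\|E\|^p+2\delta\|Y\|^p$. □

*Proof of Proposition 5.* Condition on the event of Lemma 6.

**An ideal sample.** Let $V=V^*+V_0$. Take an Auerbach basis $v_1,\dots,v_{h'}$ of V, where h′ ≤ 2r, and put $w_j=\frac1{h'}\sum_a|v_{aj}|^p$. By Hölder's inequality, w satisfies the hypothesis of Lemma 7 with h = 2r. If V = {0}, any w will do.

Call column j *light* if $\|E_j\|^p\le(\eta\tau)^pw_j$. Set the light columns of E to zero to obtain $\tilde E$, and put $\tilde A=A_0+\tilde E$. Then $\|A-\tilde A\|\le\eta\tau$.

Call a sample from w *good* if (4) holds, (5) holds for $\tilde E$, and

$$\|\tilde ES\|\le10\|\tilde E\|,\qquad\|(\tilde A-X^*)S\|\le10\|\tilde A-X^*\|.$$

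By Lemma 7 and Markov's inequality, a sample is good with probability at least 1/2.

**Imitating the sample.** The *trace* of a sample is obtained by replacing its light indices by ⊥. Step 3 draws each non-light index j with probability at least $\frac12(\eta/\beta)^pw_j$, and it draws ⊥ with probability at least 1/2. It therefore produces each trace with at least $(\frac12(\eta/\beta)^p)^s$ times the probability of that trace under w.

Consequently, with probability at least $\exp(-(2^r/\varepsilon)^{O(1)})$, step 3 produces the trace of a good sample. Fix such a sample, its map S, and the number ω from (5). The remaining guesses all succeed together with a probability of the same form, and we condition on each in turn.

**The matrix A′.** Column t of $\tilde ES$ is zero if $j_t=\bot$. Otherwise it is a multiple of $E_{j_t}$ of norm at most 10βτ. So a successful step 4 gives $\|E'-\tilde ES\|\le\eta\tau$.

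By (4), S has norm at most 2 on $V_0$. A successful step 5 gives a map $S_0$ within η/r of S in operator norm on $V_0$. Let $\Pi:V\to V_0$ be a projection of norm at most r, and define

$$yS'=yS+(y\Pi)(S_0-S)\qquad(y\in V).$$

Then S′ extends $S_0$ and is within η of S. By (4) it is injective. For every X with rows in $V^*$,

$$\|(A'-XS')-(\tilde A-X)S\|\le\eta\tau+\eta\|A_0-X\|.\tag{7}$$

In particular, $\|A'-X^*S'\|\le10(1+\eta)\tau+\eta(\beta+2)\tau\le12\tau$.

**The subspace Z.** The entries of A′ may be far larger than τ, so a small angle between Z and $V^*S'$ would not suffice. This is why step 6 uses the norm ν.

Let $(\varphi_a)$ be an Auerbach basis, in the $\ell_{p^*}$ norm, of the annihilator of $V^*S'$. Extend its coordinate functionals to vectors $z_a\in\mathbb R^s$ with $\|z_a\|=1$ and $\langle z_a,\varphi_{a'}\rangle=1_{a=a'}$. Since $A'\varphi_a=(A'-X^*S')\varphi_a$, we have $\nu(\varphi_a)\le13$.

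A successful step 6 has $r'=\dim V^*$ and $\nu(\varphi'_a-\varphi_a)\le\eta/s$ for all a. Define

$$yR=\sum_a\langle y,\varphi'_a-\varphi_a\rangle z_a.$$

Then R has operator norm at most η, and $\|A'R\|\le\eta\tau$. Also $\langle y(I+R),\varphi_a\rangle=\langle y,\varphi'_a\rangle$, so I + R maps Z bijectively onto $V^*S'$. Put $T=S'(I+R)^{-1}$ on $V^*$. Then

$$(A'-XT)(I+R)=(A'-XS')+A'R.\tag{8}$$

**The error.** Fix X with rows in $V^*$, and put $u=\|A-X\|+\tau$. Both $\|\tilde E\|$ and $\|A_0-X\|$ are at most βu. With $Y=A_0-X$, inequality (5) gives

$$\big|\,\|(\tilde A-X)S\|^p-\|\tilde A-X\|^p-\omega\,\big|\le2\eta\beta^pu^p.\tag{9}$$

Taking $X=X^*$ shows that $|\omega|=O(\tau^p)$. Hence $\|(\tilde A-X)S\|=O(u)$ for every X.

By (7) and (8), the norms $\|A'-XT\|$ and $\|(\tilde A-X)S\|$ differ by O(ηβu). The norms ‖A − X‖ and $\|\tilde A-X\|$ differ by at most ηu. Substituting in (9), the left side of (1) is $O(\eta\beta^pu^p)=O(c_0\varepsilon u^p)$. A small enough $c_0$ gives (1). □

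### 3.4 Proof of correctness of the algorithm `Rank-Co-Cluster`

We use the following observation in both proofs below.

> (∗) Multiply the i-th unfolding of an array on the right by any matrix. In every other unfolding, the new row space is contained in the old one. In particular, the rank does not increase, and equal columns remain equal.

This holds because each new row of such an unfolding is a linear combination of its old rows.

*Proof of Theorem 1.* We show, by induction on the number of free dimensions, that the output is always feasible and is (1+O(ε))-approximate with probability at least 2/3. Step 1 handles the base case.

If A is infeasible, its distance from the feasible set is at least $2^{-\mathrm{poly}}$, where the polynomial is in the input length. Indeed, either two distinct columns must be made equal, or a nonzero singular value must be removed, or a row must be moved into a rational subspace that does not contain it. The distance is also at most ‖A‖. Thus step 3 needs only polynomially many values of τ. For an optimal $X^*$, one of them satisfies $\|A-X^*\|\le\tau\le2\|A-X^*\|$.

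The array built in step 6 has at most $k_i$ distinct columns. They lie in F, and dim F ≤ dim Z ≤ r. The array has the form X′M, so it satisfies the other constraints by (∗).

Consider a repetition in which Proposition 5 and the recursive call both succeed. By (∗), $X^*T$ is feasible for the recursive problem. Put $\tilde X=X'T^{-1}$. Then

$$\begin{aligned}(1-\varepsilon)\|A-\tilde X\|^p&\overset{(a)}{\le}\|A'-X'\|^p-\omega+\varepsilon\tau^p\\&\overset{(b)}{\le}(1+O(\varepsilon))\|A'-X^*T\|^p-\omega+\varepsilon\tau^p\\&\overset{(c)}{\le}(1+O(\varepsilon))\|A-X^*\|^p.\end{aligned}$$

Here (a) is (1) for $\tilde X$, and (b) is the induction hypothesis. Step (c) uses (1) for $X^*$, the bound on ω, and the choice of τ.

The columns of $\tilde X$ lie in F, and its rows lie in the row space of $X^*$. Columns that are equal in $X^*$ are therefore equal in $\tilde X$. Thus $\tilde X$ supplies a solution with at most $k_i$ centers to the problem solved in step 6. Proposition 4 gives the required ratio, and the repetitions give the required probability.

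The recursion has depth at most d. Each level multiplies the number of calls by $\exp((2^r/\varepsilon)^{O(1)})$ times a polynomial. It produces instances of length polynomial in s and the previous length. With Proposition 4 this gives the stated time. Finally, divide ε by a constant. □

For Theorem 2(b) we need to know that an input of low rank has a nearly optimal solution of low rank. For p = 2 this is immediate, because averaging does not raise the rank. For other p the optimal block values are not linear in the input, and we use the following lemma.

**Lemma 8.** *Let E be a matrix of rank at most ρ with a given partition of its columns. Let X be a matrix of the same shape whose columns are equal within each cluster. There is another such matrix $\hat X$, with columns in the column space of X, such that*

$$\operatorname{rank}\hat X\le2^{\rho\,\varepsilon^{-O(1)}},\qquad\|E-\hat X\|^p\le\|E-X\|^p+\varepsilon\|E\|^p.$$

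*Proof.* Let W be the column space of X, and let η be a small constant times ε. For a cluster J, put $\lambda_J^p=|J|^{-1}\sum_{j\in J}\|E_j\|^p$. If $\lambda_J=0$, give J the center 0. Otherwise define

$$f_J(x)=\frac1{|J|}\sum_{j\in J}\|E_j/\lambda_J-x\|^p-1.$$

A minimizer of $f_J$ on W is at least as good as 0, so its norm is at most 2.

Apply Lemma 7 to the columns $E_j/\lambda_J$, with V the constant vectors and w uniform. Together with Markov's inequality, it gives $s=\eta^{-O(1)}$ of these columns, $e_1,\dots,e_s$, such that $\frac1s\sum_t\|e_t\|^p\le10$ and

$$\Big|f_J(x)-\frac1s\sum_t\big(\|e_t-x\|^p-\|e_t\|^p\big)\Big|=O(\eta)\qquad\text{whenever }\|x\|\le2.$$

Give the tuples $(e_1,\dots,e_s)$ the norm $(\frac1s\sum_t\|e_t\|^p)^{1/p}$. They lie in a ball of radius 10 in a space of dimension at most ρs. This ball has an η-net of size at most $(1+20/\eta)^{\rho s}$.

Group the clusters by the net point nearest to their tuple. Within a group, the functions $f_J$ differ by O(η) on ‖x‖ ≤ 2. Choose a minimizer x ∈ W of one of them, and give every cluster J in the group the center $\lambda_Jx$. The rank is at most the number of groups. The excess over the best choice of centers in W is $O(\eta)\sum_J|J|\lambda_J^p=O(\eta)\|E\|^p$. □

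*Proof of Theorem 2.* (a) In any co-clustering, the first unfolding has at most l distinct rows. For i ≥ 2, the i-th unfolding has at most $k_i\le l$ distinct columns. Hence $\mathrm{OPT}=\mathrm{OPT}_l$, and Theorem 1 applies.

(b) Fix optimal partitions for A, and let B have rank at most r with $\|A-B\|=\Delta_r$. Let μ be the distance from B to the arrays that are constant on the blocks. Then $\mu\le\mathrm{OPT}+\Delta_r$.

Let $\bar B$ be obtained by averaging B over each block. Averaging does not increase the rank or the norm, and it fixes block-constant arrays. So $E=B-\bar B$ has rank at most 2r and norm at most 2μ.

Start from a block-constant X with ‖E − X‖ = μ, and apply Lemma 8 to each unfolding in turn. By (∗), each application preserves the other partitions and the rank bounds already obtained. The final X has rank at most $R=2^{r\varepsilon^{-O(1)}}$ and satisfies $\|E-X\|\le(1+O(\varepsilon))\mu$. The array $\bar B+X$ shows that

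$$\mathrm{OPT}_{R+r}\le(1+O(\varepsilon))(\mathrm{OPT}+\Delta_r)+\Delta_r.$$

Apply Theorem 1 with rank bound R + r, and divide ε by a constant. □

### 3.5 Hardness of (k, O(log log N)) Co-Clustering

*Proof of Theorem 3.* We start from the standard gap version of vertex cover [PY91, ALMSS98]. There are constants D and γ ∈ (0,1) for which the following problem is NP-hard. We are given κ ≤ n and a graph G on n vertices with degrees between 1 and D. We must decide whether its minimum vertex cover has size at most κ or more than κ + γn. The reduction from gap 3-SAT has linear size, so randomized Gap-ETH implies that this problem needs time $2^{\Omega(n)}$.

In this proof, "cost" means the p-th power of the norm. A constant gap for it gives a constant gap for the norm.

**Enlarging the graph.** Replace each vertex by t copies and each edge by a complete bipartite graph, for a large constant t. The new graph has m edges, where $t^2n/2\le m\le t^2Dn/2$. Put k = tκ. In the YES case, it has a vertex cover of size at most k.

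In the NO case, every set U of at most $k'=t(\kappa+\gamma n/2)$ vertices leaves at least γm/D edges uncovered. To see this, suppose z edges are uncovered, and choose one random copy of every vertex of G. The chosen vertices in U, together with one endpoint of each uncovered edge among the chosen copies, cover G. Taking expectations gives $|U|/t+z/t^2>\kappa+\gamma n$, which proves the claim.

**A gap in high dimension.** Represent each edge by its 0/1 incidence vector. We claim that in the NO case any k′ centers have cost at least (1+g)m, for a constant g ∈ (0,1).

We may take all center coordinates in [0,1]. For a center y, let u(y) be a vertex with the largest coordinate. Fix a small α > 0. Call an edge *exceptional* if its cost is below 2 and both its endpoints have coordinates above α in its center. A center that serves such an edge has $\|y\|^p\le2^{p+1}$. It therefore serves at most $C_\alpha=(2^{p+1}/\alpha^p)^2$ exceptional edges.

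Every other edge costs at least $(1-\alpha)^p$. If it also avoids u(y), it costs at least $(1-\alpha)^p+2^{1-p}$. This is clear when its cost is at least 2. Otherwise one endpoint has coordinate at most α, and the other endpoint v satisfies

$$(1-y_v)^p+y_{u(y)}^p\ge(1-y_v)^p+y_v^p\ge2^{1-p}.$$

There are at most 2tn centers, so the total cost is at least

$$(1-\alpha)^pm+2^{1-p}\gamma m/D-4C_\alpha tn.$$

Since tn ≤ 2m/t, choosing α small and then t large proves the claim.

**Reducing the dimension.** Put B = ⌈tD/γ⌉, and let θ be a small constant. Give each vertex v a vector $z_v\in\{0,1\}^l$ of independent bits of mean θ. The matrix A has the row $z_u+z_v$ for each edge uv. It has l columns, so (k, l)-co-clustering of A is the same as k-clustering of its rows.

For a nonempty set H of at most B edges, let f(H) be its optimal one-center cost in the incidence representation. Let $\hat f(H)$ be the corresponding cost in A. Both costs are sums over coordinates.

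In a given coordinate, each vertex of H is the only vertex of H with bit 1 with probability at least θ(1 − 2Bθ). Hence $\mathbb E\hat f(H)\ge l\theta(1-2B\theta)f(H)$. Each coordinate contributes between 0 and B. By Hoeffding's inequality and a union bound, some l = O(log n) gives, with high probability,

$$\hat f(H)\ge l\theta\big((1-2B\theta)f(H)-g/8\big)\ \text{ for all }H,\qquad\|z_v\|^p\le l\theta(1+g/8)\ \text{ for all }v.$$

In the YES case, use the vectors $z_u$ of a vertex cover as centers. The cost is at most lθm(1 + g/8).

In the NO case, split the clusters of any solution into pieces of size at most B. This does not increase the cost, and it needs at most k + m/B ≤ k′ pieces. The cost is therefore at least

$$l\theta m\big((1-2B\theta)(1+g)-g/8\big)\ge l\theta m(1+g/2)$$

for small θ. This constant gap proves (a).

Since l = O(log n), for small c an algorithm with running time $2^{2^{cl}}N^{O(1)}$ would take time $2^{o(n)}$. Finally, repeat every row $2^{\lceil\sqrt n\rceil}$ times. This preserves the gap, because copies of a row can share a center. Now $N=2^{\Theta(\sqrt n)}$ and l = O(log log N), so a polynomial-time algorithm would again take time $2^{o(n)}$. This proves (b). □

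## 4 Other hardness results and open questions

Theorems 2(a) and 3(a) give a dichotomy. Let the cluster numbers in some set of dimensions be part of the input, and fix the others. If NP ⊄ BPP, there is a randomized PTAS exactly when that set has at most one element. For the negative direction, give the other dimensions length one.

Kumar and Gurjar [KG08] ask whether (o(n), o(n))-co-clustering is hard in norms other than ℓ_1. In the reduction above, repeat all rows equally often and all columns equally often. The optimal row clustering cost is multiplied by a known factor, and grouping the copies of each column attains that cost. So for each of our p and every δ > 0, $(n^\delta,O(\log n))$-co-clustering of n × n matrices has no PTAS unless NP ⊆ BPP.

The restriction to finite p is necessary. For p = ∞, (k, 2)-co-clustering contains the planar ℓ_∞ k-center problem, which is NP-hard to approximate within any factor below 2 [FG88].

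Two gaps remain. For fixed ε, the running time in Theorem 2(a) is $2^{2^{O(l\log l)}}$, while the conditional lower bound is $2^{2^{\Omega(l)}}$. The largest l that admits a PTAS is thus determined only up to a factor of order log log log N. Also, for inputs of rank r and p = 2, we have $\mathrm{OPT}=\mathrm{OPT}_r$, so Theorem 1 gives doubly exponential dependence on r. I do not know whether the third exponential is needed for other p.
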